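# Approximating the Number of Skolem Functions at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean specification can have doubly exponentially many Skolem functions. The approximate counter of Shaw, Juba and Meel guarantees a small relative error in the *logarithm* of this number, which can leave the number itself uncertain by a doubly exponential factor. We ask when the number itself can be approximated.

For a CNF specification $F$ of primal treewidth $k$, we give a deterministic algorithm that approximates the number of Skolem functions within a factor $1+\varepsilon$ in time $(|F|+\log(1/\varepsilon))^{O(2^k)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. For fixed $k$, the same method finds the last $r$ bits of the count in time polynomial in $|F|$ and $r$. The bits in between are hard: even for a conjunction of implications whose primal graph is a tree, computing a specified bit is NP-hard, and counting the trailing zeros is #P-complete. Finally, we show that a relative error $\varepsilon$ in the logarithm can be achieved deterministically in time $2^{O(k2^k)}(|F|/\varepsilon)^{O(1)}$.

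## 1 Introduction

A specification $F(X,Y)$ says which outputs $Y$ are acceptable for each input $X$. A Skolem function selects an acceptable output for every input that has one. The number $\mathsf{Sk}(F)$ of these functions measures how much freedom the specification leaves to an implementation.

With $n$ inputs and $m$ outputs, $\mathsf{Sk}(F)$ can be as large as $2^{m2^n}$. Shaw, Juba and Meel [SJM24] therefore work with $\ell=\log \mathsf{Sk}(F)$. Their algorithm SkolemFC estimates $\ell$ within a factor $1\pm\varepsilon$, using a number of SAT calls that grows as $1/\varepsilon^2$. To determine $\mathsf{Sk}(F)$ within a factor of two in this way, one needs $\varepsilon\approx 1/\ell$, which can be exponentially small. They remark that a fully polynomial approximation scheme is unlikely to exist in general. This raises a question: *for which specifications can the count itself be approximated?*

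Bounded treewidth is the natural candidate, since it makes model counting, projected counting and $\forall\exists$-QBF evaluation tractable. Skolem counting, however, asks for a *product* of exponentially many model counts, and the usual dynamic programs do not handle such a product. We show that exact questions about it are hard already on trees. Nevertheless, it can be approximated to exponential precision in polynomial time.

### 1.1 Technical Contribution

Let $F$ be a CNF specification of primal treewidth at most $k$. All algorithms below are deterministic and use no oracle.

1. **The count.** We compute $\ell$ within *additive* error $2^{-r}$ in time $(|F|+r)^{O(2^k)}$ (Theorem 4.4). This determines $\mathsf{Sk}(F)$ within a factor $1+2^{-r}$.
2. **The last digits.** We compute $\mathsf{Sk}(F)\bmod b^r$ in time $(br)^{O(2^k)}|F|^{O(1)}$ (Theorem 4.5).
3. **The logarithm.** We meet the relative-error guarantee of [SJM24] in time $2^{O(k2^k)}(|F|/\varepsilon)^{O(1)}$ (Theorem 5.3).
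4. **The middle digits.** For conjunctions of implications forming a tree, computing a specified bit of $\mathsf{Sk}(F)$ is NP-hard, and counting its trailing zeros is #P-complete (Theorem 6.1).
5. **Optimality.** Under the Exponential Time Hypothesis (ETH), the exponent $O(2^k)$ in item 1 and the polynomial dependence on $1/\varepsilon$ in item 3 are both necessary (Theorem 6.2). On every minor-closed class of primal graphs with unbounded treewidth, approximating $\mathsf{Sk}(F)$ within a factor of two is #P-hard (Proposition 6.3).

Items 1 and 5 answer our question for all minor-closed classes of primal graphs.

### 1.2 Applications

**Refining a specification.** One motivation in [SJM24] is the iterative strengthening of specifications. Suppose that $F'$ implies $F$ and that the same inputs have an acceptable output in both. Then $\mathsf{Sk}(F')/\mathsf{Sk}(F)$ is the probability that a uniformly random implementation of $F$ also meets $F'$. Relative estimates of the two logarithms may say nothing about this ratio. When both formulas have bounded treewidth, Theorem 4.4 gives it with exponentially small relative error.

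**Comparing specifications.** At bounded treewidth, we can decide which of two specifications has more implementations whenever the counts differ by a factor of at least $1+2^{-r}$. The time is polynomial in $r$ and the sizes of the formulas.

### 1.3 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the main algorithm, and Section 5 the scheme for the logarithm. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Exact counters for the solutions of quantified Boolean formulas were developed in [PMS23, CLPS24]. More recent work studies proof systems for this task [CCKS26] and counting for dependency QBFs [FCJ+25]. The closest approximation result is SkolemFC [SJM24], whose product formula is our starting point. We know of no earlier analysis of Skolem counting in terms of treewidth.

Treewidth gives exact fixed-parameter algorithms for model counting [SS10], QBF with bounded alternation [Che04], and projected counting [CM18, FHM+23]. Our lower bounds show that Skolem counting behaves differently from all three.

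Several of our ingredients come from elsewhere. Rounding the tables of a treewidth dynamic program is a technique of Lampis [Lam14]. Moments have been computed through tensor powers for hidden Markov models [BS17], and combined with Taylor approximation for structured circuits [KCL+19]. Truncating the series of a logarithm underlies Barvinok's method [Bar16], and $p$-adic expansions are a classical way to compute factorials modulo prime powers [Gra97]. On a path decomposition, $\ell/2^n$ is the expected logarithm of an entry of a random matrix product. Pollicott [Pol10] computes the limiting growth rate of such products rapidly when the matrices are strictly positive and identically distributed. We need neither assumption, and we work on trees. The point of our algorithm is to use rounding only to *classify* the inputs and to compute exact moments within each class, so that the rounding error never enters the answer.

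Section 5 alternates dynamic programming with sparsification, as do algorithms for total variation distance [FLL24]. These include a randomized scheme for weighted tree automata [BCFM26] and deterministic schemes for mixtures with a fixed number of components [Fu26]. Our sparsifier uses Beck's dyadic-box argument [Bec81]. Packing constraints into digits, as in Theorem 6.2, is familiar from lower bounds for integer programming [FPRS18].

## 3 Notation and Preliminaries

Throughout, $F(X,Y)$ is a CNF formula with $n=|X|$ inputs and $m=|Y|\ge1$ outputs. Its size $|F|$ is the number of variables plus the number of literal occurrences. We write $2^X$ for the set of assignments to $X$, and $\mathbb N=\{0,1,\dots\}$. The function $\log$ has base two, and $\log^+z=\log\max(1,z)$.

**Skolem Functions.** For $\sigma\in2^X$, let $N(\sigma)$ be the number of $\pi\in2^Y$ with $F(\sigma,\pi)=1$. As in [SJM24], two Skolem functions are identified if they agree on all $\sigma$ with $N(\sigma)>0$. The choices at different inputs are independent, so
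$$\mathsf{Sk}(F)=\prod_{\sigma:\,N(\sigma)>0}N(\sigma),\qquad \ell=\ell(F)=\sum_{\sigma\in 2^X}\log^+N(\sigma).$$

**Problem Statement.** Given $F$ and an integer $r\ge1$, compute a rational $\mathsf{Est}$ with $|\mathsf{Est}-\ell|\le2^{-r}$. The number $2^{\mathsf{Est}}$ is then within a factor $1+2^{-r}$ of $\mathsf{Sk}(F)$. We report it through its exponent because it may be too long to write out.

**Treewidth.** The *primal graph* of $F$ has vertex set $X\cup Y$ and joins two variables when they share a clause. The treewidth of $F$ is that of its primal graph, and $k$ denotes an upper bound on it with $1\le k\le|F|$. In a *nice* tree decomposition, the root and the leaves have empty bags. Every internal node introduces one variable, forgets one variable, or joins two children with identical bags. A nice decomposition of width at most $k$ with $|F|^{O(1)}$ nodes can be found in time $2^{O(k^3)}|F|^{O(1)}$ [Bod96, CFK+15].

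**Illustrative Example.** Express $Y\le X$ for $n$-bit integers by a ripple comparator, and treat its uniquely determined carry bits as extra outputs. The treewidth is at most three and $N(\sigma)=\sigma+1$, so $\mathsf{Sk}(F)=(2^n)!$. Here Stirling's series approximates the count. Theorem 4.4 supplies an algorithmic substitute for every specification of bounded treewidth.

**Simultaneous Rounding.** We use the following theorem, whose standard proof is an algorithm.

**Theorem 3.1 (Beck–Fiala [BF81]).** *Let $(p_v)$ be finitely many rationals, and let $\mathcal E$ be a family of index sets in which each index occurs at most $\Delta$ times. In deterministic polynomial time one can find $a_v\in\{\lfloor p_v\rfloor,\lceil p_v\rceil\}$ with $|\sum_{v\in E}(a_v-p_v)|\le\Delta$ for all $E\in\mathcal E$.*

**Hard Problems.** An instance of Partition consists of positive integers $a_1,\dots,a_p$, written in binary, with sum $2A$. A solution is a subset of the indices whose numbers sum to $A$. Deciding whether a solution exists is NP-hard [Kar72], and counting solutions is #P-hard (see [Sim77]).

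An instance of 1-in-3-SAT consists of $q$ triples of literals, and asks for an assignment that makes exactly one literal of each triple true. ETH implies that, for some $c_*>0$, this problem has no deterministic algorithm with running time $2^{c_*q}q^{O(1)}$. This follows from the sparsification lemma [IPZ01], on replacing each clause $a\vee b\vee c$ by the triples $(\neg a,u_1,u_2)$, $(b,u_2,u_3)$, $(\neg c,u_3,u_4)$ with fresh variables $u_i$.

## 4 Algorithm

We first develop the two tools behind our algorithm, SkolemTW, and then describe and analyze it.

### 4.1 Core Ideas

Dynamic programming can sum a low-degree polynomial in $N(\sigma)$ over all inputs. The logarithm has no sufficiently accurate low-degree approximation on $[1,2^m]$. On an interval $[c,2c]$, however, degree $D$ gives error $O(2^{-D})$. We therefore split the inputs into polynomially many classes, on each of which $N$ varies by at most a factor of two. The classes must be defined so that the dynamic program can follow them.

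**Definition 4.1.** A *counting tree* of dimension $d$ is a rooted binary tree in which each node $t$ has a set $X_t\subseteq X$ and a *table* $v_t(\sigma)\in\mathbb N^d$ for every $\sigma\in2^{X_t}$, subject to the following conditions.

- At a leaf, $|X_t|\le1$ and the tables are given explicitly. Each input belongs to exactly one leaf.
- An internal node $t$ with children $t',t''$ has $X_t=X_{t'}\cup X_{t''}$. It carries a bilinear map $B_t$ with coefficients in $\{0,1\}$, and
$$v_t(\sigma',\sigma'')=B_t\big(v_{t'}(\sigma'),v_{t''}(\sigma'')\big).$$

We write $T$ for the number of nodes, and $T_t$ for the number of nodes in the subtree of $t$.

**Lemma 4.2.** *In time $2^{O(k^3)}|F|^{O(1)}$ one can construct a counting tree with $d=2^{k+1}$ and $T=|F|^{O(1)}$, such that all table entries are at most $2^m$ and the first entry of the root table is $N(\sigma)$.*

*Proof.* We run the usual counting algorithm [SS10] with the inputs left as parameters. Take a nice decomposition, and assign each clause to a node whose bag contains its variables. Let $X_t$ and $Y_t$ be the inputs and outputs forgotten at or below $t$. For an assignment $\beta$ to the bag of $t$, let $v_t(\sigma)_\beta$ count the assignments to $Y_t$ that, together with $\sigma$ and $\beta$, satisfy the clauses assigned at or below $t$. Pad the tables with zeros to dimension $d$. Their entries are at most $2^m$, and the root entry is $N(\sigma)$.

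A join multiplies tables coordinatewise. Introducing a variable copies entries, and forgetting an output adds pairs of entries. These last two operations are linear, and become bilinear once we add a constant leaf as a second child. Forgetting an input $x$ computes
$$v_t(\sigma',x)_\beta=(1-x)\,v_{t'}(\sigma')_{\beta,0}+x\,v_{t'}(\sigma')_{\beta,1}.$$
This is bilinear once we add a leaf with table $(1-x,x,0,\dots,0)$. Each input is forgotten exactly once, so it receives exactly one leaf. Finally, the clauses assigned to a node are enforced by setting the entries that violate them to zero. ∎

To define the classes, let $\rho:\mathbb N\to\mathbb N$ be a polynomial-time function with $\rho(z)\le z$, applied to vectors coordinatewise. Define *labels* by $\lambda_t(\sigma)=\rho(v_t(\sigma))$ at the leaves, and by
$$\lambda_t(\sigma',\sigma'')=\rho\big(B_t(\lambda_{t'}(\sigma'),\lambda_{t''}(\sigma''))\big)$$
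at internal nodes. Since $B_t$ is monotone, $\lambda_t\le v_t$, and $\rho$ is only ever applied to numbers in $\{0,\dots,2^m\}$. Let $C_c$ be the class of inputs whose root label has first entry $c$, and put
$$P_{c,j}=\sum_{\sigma\in C_c}N(\sigma)^j,\qquad\text{so that } P_{c,0}=|C_c|.$$

**Lemma 4.3.** *Suppose that $\rho$ takes at most $Q$ values on $\{0,\dots,2^m\}$, and let $D\ge1$. The numbers $P_{c,j}$, for all nonempty classes and all $0\le j\le D$, can be computed exactly in time $(Q(D+1))^{O(d)}|F|^{O(1)}$.*

*Proof.* For $\alpha\in\mathbb N^d$, write $v^\alpha=\prod_iv_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. For each label $\lambda$ occurring at $t$ and each $|\alpha|\le D$, we compute
$$\mathsf M_t(\lambda,\alpha)=\sum_{\sigma:\,\lambda_t(\sigma)=\lambda}v_t(\sigma)^\alpha .$$
At a leaf, this sum has at most two terms. At an internal node, bilinearity gives an expansion
$$B_t(u,v)^\alpha=\sum_{|\beta|=|\gamma|=|\alpha|}c_{\alpha\beta\gamma}\,u^\beta v^\gamma,$$
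which we obtain by repeated polynomial multiplication. The two children have disjoint sets of inputs, so
$$\mathsf M_t(\lambda,\alpha)=\sum_{\lambda',\lambda'':\ \rho(B_t(\lambda',\lambda''))=\lambda}\ \sum_{\beta,\gamma}c_{\alpha\beta\gamma}\,\mathsf M_{t'}(\lambda',\beta)\,\mathsf M_{t''}(\lambda'',\gamma).$$
At the root, $P_{c,j}$ is the sum of the values with $\alpha=(j,0,\dots,0)$ over all labels with first entry $c$.

Each node has at most $Q^d$ labels and $(D+1)^d$ exponent vectors. The coefficients are at most $d^{2D}$ and the moments are at most $2^{n+mD}$. The time bound follows, including the cost of arithmetic. ∎

### 4.2 Algorithm Description

SkolemTW takes $\rho$ to be floating-point truncation. The labels thus record a low-precision run of the model counter, while the power sums refer to the true counts.

> **Algorithm 1: SkolemTW$(F,r)$**
>
> 1. Build the counting tree of Lemma 4.2, and set $s\gets\lceil\log T\rceil+2$ and $D\gets n+r+2$.
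> 2. Let $\rho(z)$ be $z$ with all but its $s$ leading bits set to zero.
> 3. Compute all $P_{c,j}$ with $j\le D$ by Lemma 4.3.
> 4. For each nonempty class with $c>0$ and each $1\le j\le D$, set $U_{c,j}\gets\sum_{i=0}^j\binom ji(-2c)^{-i}P_{c,i}$.
> 5. Return the following quantity, evaluated within $2^{-r-1}$:
> $$\sum_{c>0}\Big(P_{c,0}\log(2c)-\frac1{\ln2}\sum_{j=1}^D\frac{U_{c,j}}j\Big).$$

### 4.3 Illustrative Example

Suppose that $C_4$ consists of four inputs, with $N=4,5,6,7$. Line 3 finds the power sums $4,22,126,\dots$ without listing these inputs. Line 4 gives $U_{4,1}=5/4$ and $U_{4,2}=15/32$. With two terms of the series, the class contributes $12-(5/4+15/64)/\ln2\approx9.86$, against the true value $\log840\approx9.71$. Each further term halves the error bound.

### 4.4 Analysis of SkolemTW

**Theorem 4.4.** *Given a CNF specification $F$ of treewidth at most $k$ and an integer $r\ge1$, SkolemTW returns $\mathsf{Est}$ with $|\mathsf{Est}-\log\mathsf{Sk}(F)|\le2^{-r}$. It runs in time $(|F|+r)^{O(2^k)}$.*

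**Proof for Correctness.** There are three steps.

*(1) Bounding the range of a class.* Truncation satisfies $\rho(z)\le z\le(1+2^{1-s})\rho(z)$, and $2^{1-s}\le1/(2T)$. Each $B_t$ is bilinear with nonnegative coefficients, so induction gives
$$\lambda_t(\sigma)\le v_t(\sigma)\le\Big(1+\frac1{2T}\Big)^{T_t}\lambda_t(\sigma).$$
At the root, the factor is at most $e^{1/2}<2$. Hence $c\le N(\sigma)\le2c$ on $C_c$. In particular, $C_0$ consists exactly of the inputs with $N(\sigma)=0$.

*(2) Bounding the error from the series.* Let $c>0$ and $\sigma\in C_c$. Then $u_\sigma=1-N(\sigma)/(2c)$ lies in $[0,1/2]$, and
$$\log N(\sigma)=\log(2c)-\frac1{\ln2}\sum_{j\ge1}\frac{u_\sigma^j}j .$$
By the binomial theorem, $U_{c,j}=\sum_{\sigma\in C_c}u_\sigma^j$. Line 5 therefore sums these series truncated after $D$ terms. Since $\sum_{j>D}u_\sigma^j/j\le2^{-D}$, the total truncation error is at most $2^{n-D}/\ln2<2^{-r-1}$.

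*(3) Bounding the error from evaluation.* The multipliers of the numbers $\log(2c)$ sum to at most $2^n$, and so do the multipliers of $1/\ln2$. Computing these constants within $2^{-n-r-2}$ therefore adds an error of at most $2^{-r-1}$. The total error is at most $2^{-r}$.

**Proof for Complexity.** On $\{0,\dots,2^m\}$, every value of $\rho$ has the form $a2^j$ with $0\le a<2^s$ and $0\le j\le m$. Thus $Q\le8T(m+1)=|F|^{O(1)}$. By Lemma 4.3, line 3 takes time $(|F|+r)^{O(d)}$, and the other lines fit within this bound. ∎

A different choice of $\rho$ gives the other end of the number.

**Theorem 4.5.** *Given a CNF specification $F$ of treewidth at most $k$ and integers $b\ge2$ and $r\ge1$, one can compute $\mathsf{Sk}(F)\bmod b^r$ in time $(br)^{O(2^k)}|F|^{O(1)}$.*

*Proof.* Put $\rho(0)=0$, and for $z>0$ let $\rho(z)$ be the element of $\{1,\dots,b\}$ congruent to $z$ modulo $b$. The values $\rho(z+z')$ and $\rho(zz')$ depend only on $\rho(z)$ and $\rho(z')$, and $\rho(\rho(z))=\rho(z)$. Hence $\lambda_t=\rho(v_t)$ at every node, and $C_c=\{\sigma:\rho(N(\sigma))=c\}$. Apply Lemma 4.3 with $Q=b+1$ and $D=r$.

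Fix $c\in\{1,\dots,b\}$, and write $N(\sigma)=c+bu_\sigma$ on $C_c$, where $u_\sigma\in\mathbb N$. Let $e_j$ be the $j$th elementary symmetric function of the numbers $u_\sigma$. Then
$$\prod_{\sigma\in C_c}N(\sigma)\equiv\sum_{j=0}^{\min(r-1,|C_c|)}c^{|C_c|-j}\,b^je_j\pmod{b^r}.$$
The power sums $p_i=\sum_\sigma u_\sigma^i$ follow from the $P_{c,j}$ by the binomial theorem. Newton's identities $je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}p_i$ then give the integers $e_j\le2^{(n+m)j}$ exactly. We compute the powers of $c$ modulo $b^r$ by repeated squaring, and multiply the results over all $c$. ∎

## 5 A Fixed-Parameter Scheme for the Logarithm

If a relative error in $\ell$ suffices, the treewidth can be removed from the exponent of $|F|$. At each node we keep a small weighted set of representative tables.

For a finitely supported nonnegative weighting $\mu$ of $\{0,\dots,2^m\}^d$ and a vector $w\in\mathbb N^d$, define
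$$\Lambda_w(\mu)=\sum_v\mu(v)\log^+\langle w,v\rangle .$$
The *type* of $v$ is the vector $(\min(v_i,2))_i$. It determines $\min(\langle w,v\rangle,2)$ for each $w$. Likewise, the types of $u$ and $v$ determine the type of $B_t(u,v)$. An *orthant* is a set $\{v:v\le u\}$ with $u\in[0,\infty]^d$. Two probability distributions are *$\kappa$-close* if they differ by at most $\kappa$ on every orthant.

**Lemma 5.1.** *Let $0<\eta\le1$ and $\kappa=(\eta/(8m))^2$. Let $\mu$ and $\nu$ be $\kappa$-close distributions on vectors of one common type. Then $|\Lambda_w(\nu)-\Lambda_w(\mu)|\le\eta\,\Lambda_w(\mu)$ for all $w\in\mathbb N^d$.*

*Proof.* If $\langle w,v\rangle\le1$ on this type, both sides vanish. Otherwise $\langle w,v\rangle\ge2$ throughout the type, so $\Lambda_w(\mu)\ge1$ and it suffices to bound the difference by $\eta$.

All vectors of the type have the same set $I$ of nonzero coordinates. Put $W=\sum_{i\in I}w_i>0$ and $z(v)=\langle w,v\rangle/W\in[1,2^m]$. If $E_1,\dots,E_d$ are independent exponential variables of mean one, then for $s>0$,
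$$e^{-sz(v)}=\Pr[\,sw_iv_i/W\le E_i\text{ for all }i\,].$$
For fixed $E_1,\dots,E_d$, this condition on $v$ defines an orthant. Hence $\phi(s)=\mathbb E_\nu e^{-sz}-\mathbb E_\mu e^{-sz}$ satisfies $|\phi(s)|\le\kappa$. The range of $z$ also gives $|\phi(s)|\le s2^m$ and $|\phi(s)|\le e^{-s}$.

We use the identity $\ln z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$ and split the integral at $\kappa2^{-m}$ and $1/\kappa$. This gives
$$|\Lambda_w(\nu)-\Lambda_w(\mu)|\le\frac{\kappa+\kappa\ln(2^m/\kappa^2)+\kappa}{\ln2}\le\kappa\big(m+3+2\log(1/\kappa)\big).$$
With $y=\sqrt\kappa\le1$, the last expression is at most $4my^2+4y\le8my=\eta$. ∎

**Lemma 5.2.** *Let $\mu$ be a rational distribution on at most $2^h$ vectors, let $\kappa\in(0,1]$ be rational, and put $\Delta=(h+1)^d$. In time polynomial in $\Delta$ and the input length, one can find a $\kappa$-close distribution $\nu(v)=a_v/A$ on the same vectors, where $a_v\in\mathbb N$ and $A\le5\Delta^2/\kappa$.*

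*Proof.* Sort the vectors by each coordinate, breaking ties arbitrarily. This gives each vector $d$ ranks in $\{0,\dots,2^h-1\}$. A *box* consists of the vectors whose ranks lie in $d$ prescribed dyadic subintervals of this range. Each vector lies in $\Delta$ boxes. An initial segment of ranks is a disjoint union of at most $h+1$ dyadic intervals. Hence the vectors in an orthant form a disjoint union of at most $\Delta$ boxes.

Apply Theorem 3.1 to the nonempty boxes and the numbers $R\mu(v)$, where $R=4\Delta^2/\kappa$. For every orthant $O$, the resulting integers satisfy $|\sum_{v\in O}a_v-R\mu(O)|\le\Delta^2$. In particular, $A=\sum_va_v$ is within $\Delta^2$ of $R$, so $3\Delta^2/\kappa\le A\le5\Delta^2/\kappa$. It follows that $|\nu(O)-\mu(O)|\le2\Delta^2/A\le\kappa$. ∎

**Theorem 5.3.** *Given a CNF specification $F$ of treewidth at most $k$ and $0<\varepsilon\le1$, one can deterministically compute $\mathsf{Est}$ with $(1-\varepsilon)\ell\le\mathsf{Est}\le(1+\varepsilon)\ell$ in time $2^{O(k2^k)}(|F|/\varepsilon)^{O(1)}$.*

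*Proof.* Build the counting tree. Set $\eta=1/\lceil8T/\varepsilon\rceil$, and take $\kappa$ as in Lemma 5.1. Let $\mu_t^*(v)$ be the number of $\sigma\in2^{X_t}$ with $v_t(\sigma)=v$. We compute weightings $\mu_t$, starting from $\mu_t=\mu_t^*$ at the leaves. An internal node takes two steps.

1. For each pair $u,v$ in the supports of the children, add the weight $\mu_{t'}(u)\mu_{t''}(v)$ to $B_t(u,v)$.
2. For each type of positive total weight, normalize its weights, apply Lemma 5.2, and restore its total weight.

Every stored vector is a genuine table, so its entries are at most $2^m$. We return $\Lambda_w(\mu_{\mathrm{root}})$ for $w=(1,0,\dots,0)$, evaluated with relative error at most $\eta$.

**Proof for Correctness.** We claim that, for all $t$ and all $w\in\mathbb N^d$,
$$(1-\eta)^{T_t}\Lambda_w(\mu^*_t)\le\Lambda_w(\mu_t)\le(1+\eta)^{T_t}\Lambda_w(\mu_t^*).$$
Applied to the exact weightings of the children, step 1 would produce $\mu_t^*$. For fixed $v$, we have $\langle w,B_t(u,v)\rangle=\langle w',u\rangle$ for some $w'\in\mathbb N^d$. By induction, replacing $\mu^*_{t'}$ with $\mu_{t'}$ therefore changes $\Lambda_w$ of the result by a factor between $(1-\eta)^{T_{t'}}$ and $(1+\eta)^{T_{t'}}$. The same argument then applies to $t''$. By Lemma 5.1, step 2 contributes one further factor in $[1-\eta,1+\eta]$. This proves the claim.

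At the root, the exact value is $\ell$. The output differs from it by a factor between $(1-\eta)^{T+1}$ and $(1+\eta)^{T+1}$, and both lie in $[1-\varepsilon,1+\varepsilon]$.

**Proof for Complexity.** Let $S$ be the least power of two with $\sqrt S\ge5\cdot3^d(16d)^{2d}/\kappa$. We show that every $\mu_t$ has support size at most $S$. If this holds for the children, we may take $h=2\log S$ in Lemma 5.2. The inequality $2^y\ge1+y/2$ for $y\ge0$ gives $h+1\le16d\,S^{1/(4d)}$, and so $\Delta^2\le(16d)^{2d}\sqrt S$. There are $3^d$ types, so step 2 leaves at most $3^d\cdot5\Delta^2/\kappa\le S$ vectors.

By induction, each type has the same total weight under $\mu_t$ as under $\mu^*_t$. Every stored weight is therefore an integer of value at most $2^n$ times a fraction $a_v/A$ with $a_v\le A\le S$. Each node thus takes time polynomial in $S$ and $|F|$. Finally, $S=d^{O(d)}(|F|/\varepsilon)^{O(1)}$. ∎

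## 6 Lower Bounds

### 6.1 Exact Questions on Trees

Let $\mathrm{tz}(z)$ be the number of trailing zeros in the binary expansion of a positive integer $z$.

**Theorem 6.1.** *Consider specifications that are conjunctions of implications between variables and whose primal graph is a tree. Computing $\mathrm{tz}(\mathsf{Sk}(F))$ is #P-complete under Turing reductions. Given also $J$ in binary, it is NP-hard to decide whether the bit of weight $2^J$ in $\mathsf{Sk}(F)$ is zero.*

*Proof.* The quantity $\mathrm{tz}(\mathsf{Sk}(F))=\sum_\sigma\mathrm{tz}(\max(1,N(\sigma)))$ is in #P, since each summand is computable in polynomial time. We prove hardness in three steps.

*(1) Building trees.* A *gadget* is a tree of implications with a distinguished output $u$, such that for every input assignment exactly one model has $u=0$. Its *value* is the number of models with $u=1$, as a function of the inputs. We use three rules.

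- A single output is a gadget of value $1$.
- Take disjoint gadgets with distinguished outputs $u,u'$ and values $z,z'$. Adding $u'\to u$ gives a gadget with distinguished output $u$ and value $z(1+z')$.
- Adding $u\to x$ for a fresh input $x$ changes the value $z$ to $zx$.

The first two rules implement $z\mapsto z+1$ and $z\mapsto2z$. Thus every integer $b\ge1$ is the value of a gadget of size $O(1+\log b)$. Given $b_0,\dots,b_n\ge2$, attach gadgets of values $(b_i-1)x_i$ to a gadget of value $b_0$. The resulting specification has
$$N(x)=1+b_0\prod_{i=1}^nb_i^{x_i}.\tag{1}$$

*(2) Encoding Partition.* Take an instance $a_1,\dots,a_p$ with sum $2A$ and with $Z$ solutions. Let $M$ be least with $2^M>A$, and use $n=p+M$ inputs. Put $L=\sum_{i\le p}a_ix_i$, let the last $M$ inputs encode $j\in\{0,\dots,2^M-1\}$, and define
$$H(x)=2^M+1-A+L+j .$$
For fixed $x_1,\dots,x_p$, the value $H$ runs through $2^M$ consecutive positive integers. Exactly one of them is a multiple of $2^M$. This multiple is $2^M$ if $L<A$, and $2^{M+1}$ if $L\ge A$. The others represent each nonzero residue modulo $2^M$ once, so together they have $\mathrm{tz}((2^M-1)!)=2^M-1-M$ trailing zeros.

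Complementation exchanges the cases $L<A$ and $L>A$. Hence $L\ge A$ holds for exactly $2^{p-1}+Z/2$ assignments to $x_1,\dots,x_p$. We conclude that $\mathrm{tz}(H(x))\le M+1$ for all $x$, and
$$\sum_x\mathrm{tz}(H(x))=2^p(2^M-1)+2^{p-1}+Z/2.\tag{2}$$

*(3) Turning the sum into a product.* Write $H=c_0+\sum_ic_ix_i$ with positive integers $c_i$, and put $R=2^{M+4}$. By modular exponentiation, find $b_i\in[R,2R)$ with $b_0\equiv-5^{c_0}$ and $b_i\equiv5^{c_i}\pmod R$ for $i\ge1$. The specification (1) then has polynomial size, and $N(x)\equiv1-5^{H(x)}\pmod R$.

The lifting-the-exponent identity gives $\mathrm{tz}(5^H-1)=\mathrm{tz}(H)+2$. This is less than $M+4$, so $\mathrm{tz}(N(x))=\mathrm{tz}(H(x))+2$. By (2),
$$\mathrm{tz}(\mathsf{Sk}(F))=J+Z/2,\qquad\text{where }J=3\cdot2^n-2^{p-1}.$$
Thus the number of trailing zeros determines $Z$. The bit of weight $2^J$ is zero exactly when $Z>0$. ∎

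Synthesis is trivial on these instances, since the all-zero output is always acceptable.

### 6.2 Optimality of the Running Times

**Theorem 6.2.** *Assume ETH. There is a constant $\delta>0$ such that the following statements hold for deterministic algorithms, even on 2-CNF specifications.*

*(a) For every sufficiently large fixed $k$, no algorithm computes $\ell$ within additive error $1$ on treewidth at most $k$ in time $O(|F|^{\delta2^k})$.*

*(b) For no function $f$ can $\ell$ be computed within a factor $1\pm\varepsilon$ in time $f(k)\,|F|^{O(1)}\varepsilon^{-\delta}$.*

*Proof.* Fix $k\ge3$ and put $g=2^{k-3}$.

*(1) Realizing sums of powers.* Suppose that for each of the $4g$ strings $s\in\{0,1\}^{k-1}$ we have an expression $E_s$. Each $E_s$ is a sum, with repetitions, of input literals and ones. Introduce selector outputs $z_1,\dots,z_{k-1}$. For every summand of $E_s$, introduce an output $y$ with the clauses $y\to(z_i=s_i)$ for all $i$. If the summand is a literal, also require that $y$ imply it.

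This output is unconstrained when $z=s$ and its summand equals one, and is forced to zero otherwise. The resulting 2-CNF therefore has
$$N(\sigma)=\sum_s2^{E_s(\sigma)}.$$
Deleting the selectors leaves a forest of stars, so the treewidth is at most $k$.

*(2) Packing constraints.* Take a 1-in-3-SAT instance with $q$ triples on $p\le3q$ variables, which become the inputs. Repeating triples if necessary, divide them into $g$ groups of $h=\lceil q/g\rceil$ triples. For group $i$, define
$$L_i=\sum_{j=0}^{h-1}4^j\cdot(\text{number of true literals in triple }j),\qquad\theta=\sum_{j=0}^{h-1}4^j .$$
By uniqueness of base-four expansions, the group is satisfied exactly when $L_i=\theta$. The expression $3\theta-L_i$ is the same weighted sum of the negated literals.

Put $K=p+k+5$. For $b\in\{0,6\}$, construct $F_b$ from the following $4g$ exponents:

- $K(L_i+\theta)$ and $K(3\theta-L_i)$, for each $i\le g$;
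- $2g$ copies of the constant $2K\theta+b$.

For fixed $k$, we have $|F_b|=O(q\,4^{q/g})=O(q\,2^{16q/2^k})$. The construction takes time $2^{16q/2^k}q^{O(1)}$.

*(3) The gap.* Write $N_b$ for the model counts of $F_b$. Clearly $N_6\ge N_0>0$. If $\sigma$ is a solution, the first $2g$ exponents all equal $2K\theta$, and so
$$N_6(\sigma)/N_0(\sigma)=65/2>32.$$
Otherwise, one of these exponents is at least $2K\theta+K$, and so
$$N_6(\sigma)/N_0(\sigma)\le1+126g\,2^{-K}\le1+2^{-p-1}.$$
Multiplying over the $2^p$ inputs, we find that $\ell(F_6)-\ell(F_0)$ exceeds $5$ if there is a solution, and is less than $1$ otherwise. Two estimates with additive error $1$ distinguish these cases.

*(4) The running times.* Let $\delta=c_*/16$, with $c_*$ as in Section 3. An algorithm as in (a) would decide the instance in time $(2^{16\delta q}+2^{16q/2^k})q^{O(1)}$. This contradicts ETH once $2^k\ge16/c_*$.

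For (b), note that $\ell(F_b)\le2^p|F_b|$, so $\varepsilon=1/(2^p|F_b|)$ gives additive error at most $1$. An algorithm with running time $f(k)|F|^C\varepsilon^{-\delta}$ would then take time at most $f(k)|F_b|^{C+\delta}2^{3\delta q}$. For a sufficiently large fixed $k$, this and the construction time are both at most $2^{c_*q}q^{O(1)}$, again a contradiction. ∎

### 6.3 Beyond Bounded Treewidth

**Proposition 6.3.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider computing $\ell$ within additive error $1$ for CNF specifications with primal graph in $\mathcal G$. This problem is solvable in polynomial time if $\mathcal G$ has bounded treewidth, and is #P-hard otherwise.*

*Proof.* The first case follows from Theorem 4.4. In the second case, $\mathcal G$ contains every planar graph [RS86]. Counting the models of a monotone 2-CNF $\varphi(Y)$ with planar primal graph is #P-hard [Vad01]. Add $n=m+3$ inputs that occur in no clause. The primal graph remains planar, and $\ell=2^n\log Z$, where $Z\in\{1,\dots,2^m\}$ is the number of models of $\varphi$. Distinct values of $Z$ give values of $\ell$ that are at least $2^n\log(1+2^{-m})\ge8$ apart. Binary search therefore recovers $Z$ from the estimate. ∎

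## 7 Conclusion

At bounded treewidth, the number of Skolem functions can be approximated to exponential precision in polynomial time, and polynomially many of its last digits can be found exactly. Computing an arbitrary digit is hard already on trees. Under ETH, the choice between approximating the count and approximating its logarithm determines whether the treewidth must appear in the exponent of the input size.

Our results are theoretical, and we have not implemented the algorithms. Two questions remain open. The first is whether exact equality of two Skolem counts can be decided in polynomial time at bounded treewidth. The second is whether the deterministic scheme of Theorem 5.3 can be made singly exponential in $k$.
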